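# Implementing Finite Abstract Theories by Linear Constraints in Hybrid ASP

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory interface of clingo admits arbitrary background theories, but its best-known extensions all reason about linear constraints. We ask when an abstract theory can be implemented in such a system by replacing each of its atoms with one linear constraint, so that every program keeps its stable models. For the integer constraints of clingcon, the answer turns on the distinction between founded and external atoms. If all atoms are founded, every finite theory with at least one satisfiable set can be implemented by equations. If a single atom and its complement are external, implementability is undecidable, even for finite compositional theories with an absolute complement. If only inequalities may be used, it is undecidable without any external atom. Both undecidability results hold with two variables and with arbitrarily many. For the same class of theories, the problem is decidable for clingo[DL]. For clingo[LP] with integer coefficients, it is decidable if and only if Hilbert's tenth problem over the rationals is.

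## 1 Introduction

Answer Set Programming (ASP) modulo theories lets a logic program delegate some of its atoms to a background theory. The system clingo leaves this theory to the user (Gebser et al. 2016). Cabalar et al. (2021) captured that freedom in the notion of an *abstract theory*, which records only which sets of atoms are satisfiable and which atoms are complementary. Their semantics separates *founded* atoms, which a program derives, from *external* atoms, which it tests. Their three case studies, clingcon, clingo[DL] and clingo[LP], are all theories of linear constraints.

A new theory does not always need a new solver. To keep a graph acyclic (Bomanson et al. 2016), for instance, one may write each edge $(u,v)$ as the constraint $x_u-x_v\le -1$ and leave the program otherwise untouched. This raises a question that does not seem to have been studied: which abstract theories are theories of linear constraints under another name?

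We answer this question for finite theories and for translations that replace one atom by one atom. As long as no atom is external, integer equations implement every finite theory that has a satisfiable set, including non-monotonic ones. As soon as rule bodies may test one atom and its complement, no algorithm decides whether an implementation by integer constraints exists. The same holds without external atoms if only inequalities are allowed. Two variables suffice for both negative results. In geometric terms, it is undecidable which intersection patterns arise from half-planes of $\mathbb Z^2$, although this is decidable for half-planes of $\mathbb R^2$. We then treat the same question for clingo[DL] and clingo[LP].

## 2 Background

We follow Cabalar et al. (2021). An *abstract theory* $\mathfrak T=\langle\mathcal T,\mathcal S,\widehat{\cdot}\,\rangle$ consists of a set $\mathcal T$ of theory atoms, a family $\mathcal S\subseteq 2^{\mathcal T}$ of *satisfiable* sets, and an involution $s\mapsto\widehat s$ on $\mathcal T$, the *complement*. It is *finite* if $\mathcal T$ is. The atoms in a chosen set $\mathcal E\subseteq\mathcal T$ are *external* and the others are *founded*. Throughout, $\mathcal E$ is closed under complement.

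Let $\mathcal A$ be a set of regular atoms. A *program* over $\langle\mathcal A,\mathcal T,\mathcal E\rangle$ consists of normal rules and integrity constraints in which external atoms occur only in bodies and founded atoms only in heads. A *solution* is a set $S\in\mathcal S$ with $S\cup\{\widehat s\mid s\in\mathcal E\setminus S\}\in\mathcal S$. The *$\langle\mathfrak T,\mathcal E\rangle$-stable models* of a program $P$ are the ordinary stable models of the programs

$$P\ \cup\ \{s\leftarrow{}\mid s\in S\cap\mathcal E\}\ \cup\ \{\leftarrow s\mid s\in\mathcal T\setminus(S\cup\mathcal E)\},\tag{1}$$

where $S$ ranges over all solutions.

A theory is *compositional* if its atoms denote subsets of a non-empty set of valuations, and a set of atoms is satisfiable exactly when their denotations have a common element. Its complement is *absolute* if $s$ and $\widehat s$ always denote complementary sets. We call a theory with both properties *classical*.

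A finite theory is classical exactly when $\mathcal S$ consists of the subsets of the members of a non-empty family $\Omega$ such that $s\in\omega$ iff $\widehat s\notin\omega$, for all $\omega\in\Omega$ and $s\in\mathcal T$. Indeed, $\Omega$ can then serve as the set of valuations. So the classical theories on a given finite set of atoms can be listed.

We use three classical theories from Cabalar et al. (2021).

- The theory $\mathfrak L$ of clingcon has atoms $k_1x_1+\dots+k_nx_n\prec k_0$ over integer variables, with $k_i\in\mathbb Z$ and ${\prec}\in\{\le,<,\ge,>,=,\ne\}$. The complement negates the comparison. Atoms with one of the first four comparisons are *inequalities*.
- The theory $\mathfrak D$ of clingo[DL] has atoms $x-y\le k$ over integer variables, with complement $y-x\le -k-1$.
- The theory $\mathfrak R$ of clingo[LP] has the atoms of $\mathfrak L$, and hence integer coefficients, but real variables.

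A *linear set* in $\mathbb Z^d$ is the denotation of an atom of $\mathfrak L$ over $d$ variables. It is $\emptyset$, $\mathbb Z^d$, a *half-space* $\{\ell\ge k\}$, a *hyperplane* $\{\ell=k\}$, or the complement of a hyperplane. Here $k\in\mathbb Z$, and $\ell$ is a *primitive* linear form, meaning that its coefficients are coprime integers. We call $\ell$ the *normal* of $\{\ell\ge k\}$. Half-spaces in $\mathbb Z^2$ are *half-planes*.

## 3 Implementing Abstract Theories by Integer Constraints

We first define implementations and describe them without reference to programs. We then consider theories without and with external atoms.

### 3.1 Implementations

Let $\mathfrak U$ be a classical theory. A *translation* of $\langle\mathfrak T,\mathcal E\rangle$ into $\mathfrak U$ is an injective map $\sigma$ from $\mathcal T$ to the atoms of $\mathfrak U$ such that $\sigma(\widehat s)=\widehat{\sigma(s)}$ for all $s\in\mathcal E$. Nothing is required of the complements of founded atoms, since (1) never refers to them. We apply $\sigma$ to sets and programs atom by atom, leaving regular atoms unchanged.

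A translation is an *implementation* if, for every program $P$ over $\langle\mathcal A,\mathcal T,\mathcal E\rangle$, the $\langle\mathfrak U,\sigma(\mathcal E)\rangle$-stable models of $\sigma(P)$ are exactly the images of the $\langle\mathfrak T,\mathcal E\rangle$-stable models of $P$.

**Proposition 1.** *Suppose that $\mathcal E=\emptyset$ or that $\mathfrak T$ is classical. A translation $\sigma$ is an implementation iff, for all $Y\subseteq\mathcal T$,*

$$\sigma(Y)\text{ is satisfiable}\quad\Longleftrightarrow\quad Y\text{ is contained in a member of }\mathcal S .$$

As a running example, consider the booking of a trip. Atom $e$ says that the trip is by train and $\widehat e$ that it is by air. Atoms $s_1,s_2$ stand for two independent options offered only on the train, and $t_1,t_2$ for two independent options offered only on the plane. Taking the eight possible bookings as valuations and adding the complements of the options gives a classical theory $\mathfrak B$ with ten atoms. If programs only impose requirements on the booking, we may take $\mathcal E=\emptyset$. A rule such as $s_1\leftarrow e,\mathit{night}$ needs $e,\widehat e\in\mathcal E$.

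### 3.2 Theories without external atoms

When every atom is founded, the theory of clingcon is universal.

**Theorem 1.** *Let $\mathfrak T=\langle\mathcal T,\mathcal S,\widehat{\cdot}\,\rangle$ be a finite abstract theory with $\mathcal S\neq\emptyset$. Then $\langle\mathfrak T,\emptyset\rangle$ has an implementation in $\mathfrak L$ by equations over $|\mathcal T|$ variables.*

The theory need not be compositional or even consistent. Call a minimal set that is contained in no member of $\mathcal S$ a *conflict*. The construction gives each conflict its own prime and makes its equations unsolvable modulo that prime. For three atoms with conflicts $\{a,b\}$ and $\{b,c\}$, it yields

$$a\mapsto (x-2y=1),\qquad b\mapsto (x=0),\qquad c\mapsto (x-3z=1).$$

### 3.3 Theories with external atoms

An external atom and its complement must together cover all valuations. A founded atom that conflicts with one of them is therefore contained in the other, and such containments are restrictive.

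**Proposition 2.** *A non-empty linear set contained in a hyperplane equals that hyperplane. A non-empty linear set contained in a half-space $\{\ell\ge k\}$ has the form $\{\ell=k'\}$ or $\{\ell\ge k'\}$. Hence two intersecting linear sets inside a hyperplane or a half-space are nested.*

By Theorem 1, $\langle\mathfrak B,\emptyset\rangle$ has an implementation in $\mathfrak L$. However, $\langle\mathfrak B,\{e,\widehat e\}\rangle$ has none. One of $\sigma(e)$ and $\sigma(\widehat e)$, say the first, would denote a hyperplane or a half-space. By Proposition 1, it would contain the intersecting sets denoted by $\sigma(s_1)$ and $\sigma(s_2)$. One of these, say the first, would then lie inside the other. This is impossible, because $\{s_1,\widehat{s_2}\}$ is satisfiable and $\{s_2,\widehat{s_2}\}$ is not.

One might hope to collect such obstructions into a test for implementability. There is no such test.

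**Theorem 2 (Main Result).** *Given a polynomial $F$ with integer coefficients, one can compute a finite list of finite classical theories, each with a distinguished atom $e$, such that:*

1. *If $F$ has an integer zero, then some listed theory has an implementation in $\mathfrak L$ by inequalities over two variables, for every choice of $\mathcal E$.*
2. *If $F$ has no integer zero, then no listed theory has an implementation in $\mathfrak L$ with $e\in\mathcal E$. Nor does any have an implementation in $\mathfrak L$ by inequalities, whatever $\mathcal E$ is.*

The second item puts no bound on the number of variables. The halting problem reduces to the existence of integer zeros (Matiyasevich 1970), which gives the following.

**Corollary 1.** *For finite classical theories, the following problems are Turing equivalent to the halting problem, both over two variables and over arbitrarily many:*

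1. *implementability in $\mathfrak L$ with exactly one complementary pair of external atoms;*
2. *implementability in $\mathfrak L$ with all atoms external;*
3. *implementability in $\mathfrak L$ by inequalities with no external atom.*

*In each case, no computable function of $|\mathcal T|$ bounds the length of a shortest implementation of the implementable theories.*

The obstacle to proving Theorem 2 is that an abstract theory says only which atoms have a common solution. It cannot state that two founded atoms are complementary, or that some atoms have exactly one common solution. We show that it can nevertheless force half-planes to be complementary inside a window, and that nine surrounding regions can then force a region to consist of one lattice point. Such points carry addition and multiplication. The external pair is needed only to force the atoms to be inequalities, which rules out the congruences behind Theorem 1.

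## 4 Implementations in Other Theories of Linear Constraints

We now turn to the other two systems. In clingo[DL], the coefficients of the variables are fixed and only the bounds have to be found.

**Proposition 3.** *It is decidable whether a finite classical theory with a given $\mathcal E$ has an implementation in $\mathfrak D$. The same holds for implementations in $\mathfrak L$ over a single variable.*

Thus the two variables in Theorem 2 are optimal. For clingo[LP], let $\mathrm{H10}(\mathbb Q)$ be the problem of deciding whether a polynomial with integer coefficients has a rational zero.

**Proposition 4.** *For finite classical theories:*

1. *Implementability in $\mathfrak R$ is decidable iff $\mathrm{H10}(\mathbb Q)$ is decidable. This remains true if we fix $\mathcal E=\emptyset$.*
2. *With $\mathcal E=\emptyset$, implementability in $\mathfrak R$ by inequalities over two variables is decidable.*

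A recent preprint announces that $\mathrm{H10}(\mathbb Q)$ is undecidable (OpenAI 2026). None of our proofs uses it. The second item contrasts with the third problem in Corollary 1, which differs only in that its two variables range over the integers.

The table summarizes implementability for finite classical theories.

| Target | $\mathcal E=\emptyset$ | $\mathcal E$ part of the input |
|---|---|---|
| $\mathfrak L$ | always possible | undecidable |
| $\mathfrak L$, inequalities only | undecidable | undecidable |
| $\mathfrak D$ | decidable | decidable |
| $\mathfrak R$ | decidable iff $\mathrm{H10}(\mathbb Q)$ is | decidable iff $\mathrm{H10}(\mathbb Q)$ is |

## 5 Discussion

Work on abstract theories has so far taken a theory as given and studied the programs over it, through their logical semantics (Cabalar et al. 2021; 2023) or their strong equivalence (Cabalar et al. 2025). The first step in our proof of Proposition 1 is close to Theorem 3 of the last paper.

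The closest work on our question lies in geometry. Amaldi et al. (2003) study which hypergraphs arise as the minimal infeasible subsystems of real linear inequalities. Recognizing intersection patterns of convex sets in $\mathbb R^d$ is decidable, although hard (Tancer 2011; Schnider and Weber 2023), and the finer convex codes are decidable in the real plane (Bukh and Jeffs 2022). Undecidability is known for topological good covers (Tancer and Tonkonog 2013). Sturmfels (1987) tied the representability of matroids over $\mathbb Q$ to $\mathrm{H10}(\mathbb Q)$, and Proposition 4(1) is a short consequence of his theorem.

Encoding equations by plane configurations goes back to von Staudt and underlies the results of Sturmfels (1987) and Mnëv (1988). Our contribution is to enforce integer arithmetic using nothing but which half-spaces share a lattice point. The use of coprime moduli in Theorem 1 resembles secret sharing by the Chinese remainder theorem (Asmuth and Bloom 1983).

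Cabalar et al. (2021) suggest classifying abstract theories by general properties such as compositionality. Theorem 2 marks a limit of this program: with one external pair, no decidable property singles out the finite theories that clingcon implements. Theorem 1 shows that without external atoms there is nothing to classify.

Our results concern atom-by-atom translations. If auxiliary rules are allowed, a finite theory can simply be tabulated. Also, our reduction produces a list of theories, so it establishes Turing completeness. We leave open whether the problems in Corollary 1 are many-one complete.

## Appendix A Proofs of results

### A.1 Proofs of Propositions 1–2 and Theorem 1

**Proof of Proposition 1.** Call $Y\subseteq\mathcal T$ *admissible* if some solution $S\supseteq Y$ satisfies $S\cap\mathcal E=Y\cap\mathcal E$. No external atom occurs in a head of $P$, so a stable model $X$ of (1) has $X\cap\mathcal E=S\cap\mathcal E$. The constraints in (1) then say that $X\cap\mathcal T\subseteq S$. Hence $X$ is a $\langle\mathfrak T,\mathcal E\rangle$-stable model of $P$ iff $X\cap\mathcal T$ is admissible and $X$ is a stable model of $P$ together with the facts $X\cap\mathcal E$.

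The same holds in the target, where every stable model of $\sigma(P)$ has the form $\sigma(X)$. So $\sigma$ is an implementation if, for all $Y\subseteq\mathcal T$,

$$Y\text{ is admissible}\quad\Longleftrightarrow\quad\sigma(Y)\text{ is admissible}.\tag{2}$$

Conversely, if $P$ consists of the facts $Y\setminus\mathcal E$, then $Y$ is a $\langle\mathfrak T,\mathcal E\rangle$-stable model of $P$ iff it is admissible, and likewise for $\sigma(Y)$. So every implementation satisfies (2).

If $\mathcal E=\emptyset$, the admissible sets are the subsets of satisfiable sets, and we are done.

In a classical theory, a solution contains exactly one atom of each external pair. It cannot contain both, and if it contained neither, the definition of a solution would require a set containing both to be satisfiable. Conversely, a satisfiable set containing one atom of each external pair is a solution. The admissible sets are therefore exactly the satisfiable sets containing one atom of each external pair. Moreover, $Y$ is satisfiable iff $Y\cup Z$ is admissible for some $Z\subseteq\mathcal E$: take the external atoms that hold in a valuation satisfying $Y$.

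Both descriptions apply in $\mathfrak T$ and in the target, and $\sigma$ maps external pairs to external pairs. Hence (2) holds iff $\sigma$ preserves and reflects satisfiability. ∎

**Proof of Theorem 1.** Let $N_1,\dots,N_r$ be the conflicts and $p_1,\dots,p_r$ distinct primes. Put

$$C=\Big\{z\in\mathbb Z^{\mathcal T}\ \Big|\ \sum_{s\in N_j}z_s\equiv1\pmod{p_j}\ \text{ for } j=1,\dots,r\Big\}.$$

If $Y$ contains a conflict, then no $z\in C$ vanishes on $Y$. Otherwise, choose $s_j\in N_j\setminus Y$ for each $j$, and an integer $m_j$ that is $1$ modulo $p_j$ and $0$ modulo the other primes. With $\mathbf 1_s$ denoting a unit vector, $z=\sum_j m_j\mathbf 1_{s_j}$ lies in $C$ and vanishes on $Y$.

Since $\mathcal S\ne\emptyset$, the empty set contains no conflict, so $C\neq\emptyset$. Thus $C$ is a coset of a subgroup of finite index. Write $C=\{Mx+c\mid x\in\mathbb Z^{|\mathcal T|}\}$ with a non-singular integer matrix $M$, and let $\sigma(s)$ be the equation $(Mx)_s=-c_s$. The rows of $M$ are distinct, so $\sigma$ is injective. The set $\sigma(Y)$ is satisfiable iff some $z\in C$ vanishes on $Y$, that is, iff $Y$ contains no conflict. Proposition 1 applies. ∎

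**Proof of Proposition 2.** Let $\ell$ be primitive and bounded below on a non-empty linear set $L$. Then $L\ne\mathbb Z^d$, so $L$ is defined by a primitive form $\ell'$ and contains a coset of $\ker\ell'$. Being bounded below on this coset, $\ell$ vanishes on $\ker\ell'$. Hence $\ell'=\pm\ell$, and $L=\ell^{-1}(I)$ for a set $I\subseteq\mathbb Z$ that is a point, a ray or the complement of a point. As $I$ is bounded below, it is a point or an upward ray. All three claims follow. ∎

### A.2 Proof of the Main Theorem

We pass from polynomials to theories through two intermediate problems.

A *configuration* is a finite set of constraints on unknown points of $\mathbb Z^2$. The constraints have the forms

$$\mathrm{Unit}(p,q,r):\ \ |\det(q-p,\,r-p)|=1,\qquad\quad \mathrm{Side}(u;v,w):\ \ \det(u,v)\cdot\det(u,w)>0,$$

where $p,q,r$ are unknowns and each of $u,v,w$ is a difference of two unknowns. The second says that $v$ and $w$ lie strictly on the same side of the line spanned by $u$.

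A *specification* is a finite set of *names* with a Boolean combination of statements $n_1\cap\dots\cap n_k\ne\emptyset$ about them. A *model* assigns to the names linear sets in a common $\mathbb Z^d$ that make this combination true. It is *planar* if $d=2$ and all the sets are half-planes.

**Proposition 5.** *From a polynomial $F$ with integer coefficients, one can compute a configuration that is solvable iff $F$ has an integer zero.*

**Proposition 6.** *From a configuration, one can compute a specification that has a planar model iff the configuration is solvable.*

**Proposition 7.** *From a specification $\Sigma$, one can compute a specification $\Sigma^*$ with two distinguished names $e,\widehat e$ such that:*

1. *If $\Sigma$ has a planar model, then $\Sigma^*$ has a planar model in which $e$ and $\widehat e$ are complementary.*
2. *If $\Sigma^*$ has a model in which $e$ and $\widehat e$ are complementary, or one in which all sets are defined by inequalities, then $\Sigma$ has a planar model.*

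**Proof of the Main Theorem.** Obtain $\Sigma^*$ from $F$ by Propositions 5–7. Take its names as theory atoms, make $e$ and $\widehat e$ complements of each other, and give every other name a fresh complement. List all classical theories on these atoms in which $\Sigma^*$ is true when $n_1\cap\dots\cap n_k\ne\emptyset$ is read as $\{n_1,\dots,n_k\}\in\mathcal S$.

Suppose that $F$ has an integer zero, and take the model from Proposition 7(1). Map each name other than $\widehat e$ to an inequality defining its half-plane, and map its complement to the complementary inequality. Multiplying the primitive inequalities of different pairs by different positive integers makes this map $\sigma$ injective. Let $\mathcal S$ consist of the sets $Y$ with $\sigma(Y)$ satisfiable. The resulting theory is classical and is listed. By Proposition 1, $\sigma$ implements it for every $\mathcal E$.

Now suppose that a listed theory has an implementation $\sigma$ in $\mathfrak L$. By Proposition 1, the denotations of the images of the names form a model of $\Sigma^*$. If $e\in\mathcal E$, then $e$ and $\widehat e$ are complementary in this model. In that case, and also if $\sigma$ uses only inequalities, Propositions 7(2), 6 and 5 give an integer zero of $F$. ∎

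**Proof of Corollary 1.** Satisfiability of finite sets in $\mathfrak L$ is decidable, so Proposition 1 lets us check any given translation. Each problem is therefore recursively enumerable. By Theorem 2, an oracle for it decides whether $F$ has an integer zero. A computable bound on the length of implementations would decide the problem by exhaustive search. ∎

It remains to prove Propositions 5–7. We repeatedly use the following fact. Half-spaces with linearly independent normals have a common point, namely a large multiple of an integer vector on which all the normals are positive. In particular, *disjoint half-spaces have opposite normals*.

#### Proof of Proposition 5

*Frame.* Introduce unknowns $o,o_1,o_2$ with $\mathrm{Unit}(o,o_1,o_2)$. Both kinds of constraint are invariant under affine bijections of $\mathbb Z^2$. We may thus assume that $o=(0,0)$, $o_1=(1,0)$ and $o_2=(0,1)$. For a further unknown $o_3$, require

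$$\mathrm{Unit}(o,o_1,o_3),\quad \mathrm{Unit}(o,o_2,o_3),\quad \mathrm{Side}(o_1-o;\,o_2-o,\,o_3-o),\quad \mathrm{Side}(o_2-o;\,o_1-o,\,o_3-o).$$

These hold exactly when $o_3=(1,1)$.

*Comparisons.* Let $f$ be one of the forms $x$, $y$, $x+y$ and $x-y$. Some difference $u_f$ of frame points spans its kernel, and some $v_f\in\{o_1-o,\,o_2-o\}$ has $f(v_f)=1$. Then $\mathrm{Side}(u_f;v_f,q-p)$ expresses $f(p)<f(q)$.

*Successors.* Given $p$, introduce unknowns $p'=p+(a,b)$ and $p''=p+(c,d)$. Comparisons for $x+y$ and $x-y$ express $a>|b|$ and $d>|c|$. Under these conditions,

$$ad-bc\ \ge\ ad-(a-1)(d-1)\ =\ a+d-1 .$$

So $\mathrm{Unit}(p,p',p'')$ then holds exactly when $p'=p+(1,0)$ and $p''=p+(0,1)$. Consequently, we can express $f(p)=f(q)$ by $f(p)<f(q+v_f)$ and $f(q)<f(p+v_f)$.

*Arithmetic.* Using further integer unknowns, rewrite $F=0$ as a system of equations of the forms $a=1$, $a+b=c$ and $ab=c$. Represent each integer unknown $a$ by a point $(a,a)$, that is, by a point that agrees with $o$ in $x-y$. Equalities in $x$ and in $y$ then define the point $(a,b)$ whenever $a$ and $b$ are unknowns or the constants $0$ and $1$.

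The equation $a=1$ says that $(a,a)$ and $o_3$ agree in $x$. The equation $a+b=c$ says that $(a,b)$ and $(c,0)$ agree in $x+y$. Finally, successors define the points $(b,c\pm1)$, and the constraints

$$\mathrm{Unit}\big(o,(1,a),(b,c+1)\big),\qquad \mathrm{Unit}\big(o,(1,a),(b,c-1)\big)$$

say that $|c-ab+1|=|c-ab-1|=1$. This holds iff $ab=c$. ∎

#### Proof of Proposition 6

Call a subset of $\mathbb Z^2$ *convex* if it contains every lattice point of its real convex hull.

We first move to a language with complements. A *window system* has finitely many *cuts*, partitioned into *bundles*, and a Boolean combination of statements $\beta\neq\emptyset$, where each $\beta$ is a Boolean combination of cuts. A *realization* consists of a convex set $W\subseteq\mathbb Z^2$, the *window*, and a half-plane for each cut. Cuts in the same bundle must have the same normal, and the combination of statements must be true when all sets are intersected with $W$. Inclusions and equalities between Boolean combinations of cuts can clearly be expressed.

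**Lemma 1.** *From a window system, one can compute a specification $\Sigma$ with the following properties. If $\Sigma$ has a planar model, then the system has a realization. If the system has a realization whose window is a finite axis-parallel box, then $\Sigma$ has a planar model.*

*Proof.* Use names $w_1,\dots,w_4$, names $c^+,c^-$ for each cut $c$, and names $m_B^+,m_B^-$ for each bundle $B$. Write $w$ for $w_1\cap\dots\cap w_4$. For every cut $c$ in a bundle $B$, require

$$m_B^+\cap m_B^-=c^+\cap m_B^-=c^-\cap m_B^+=\emptyset,\qquad c^+\cap c^-\ne\emptyset,\qquad w\cap c^+\cap c^-=\emptyset.\tag{3}$$

Add the formula of the window system, rewritten as follows. Put each $\beta$ in disjunctive normal form, replace each cut $c$ by $c^+$ and its complement by $c^-$, and state that some disjunct meets $w$.

Consider a planar model. By the first part of (3), all $c^+$ with $c\in B$ have the same normal, and all $c^-$ have the opposite one. Since $c^+$ and $c^-$ intersect, they cover $\mathbb Z^2$. They are therefore complementary inside the convex set $w$, and we obtain a realization.

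Conversely, take a realization whose window $W$ is a box, and let $w_1,\dots,w_4$ define $W$. Consider a bundle with normal $\ell$. Choose $\mu$ so that $\ell,\mu$ is a basis of the integer linear forms, and choose an integer $N$ exceeding $|\mu|$ on $W$. The form $\ell'=2N\ell+\mu$ is primitive. For a cut $\{\ell\ge k\}$ of the bundle, put

$$c^+=\{\ell'\ge(2k-1)N\},\qquad c^-=\{\ell'\le(2k-1)N\}.$$

These half-planes intersect because $\ell'$ takes every integer value. On $W$, we have $\ell'>(2k-1)N$ where $\ell\ge k$, and $\ell'<(2k-1)N$ where $\ell\le k-1$. So inside $W$ they agree with the cut and its complement. Finally, put $m_B^\pm=\{\pm\ell'\ge K\}$ for a large $K$. ∎

The next lemma forces a set to be a single point.

**Lemma 2.** *Let $A$ and $B_{ij}$, for $i,j\in\{1,2,3\}$, be non-empty convex subsets of $\mathbb Z^2$ such that:*

- *(i) each $A\cup B_{ij}$ is convex;*
- *(ii) for each $i$, every point of $A$ is interior to every triangle with one vertex in each of $B_{i1},B_{i2},B_{i3}$;*
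- *(iii) no line meets $B_{1j}$, $B_{2j'}$ and $B_{3j''}$, for any $j,j',j''$.*

*Then $A$ has exactly one point.*

*Proof.* By (ii), $A$ is finite. Suppose that it has two or more points. Then some supporting line of its convex hull contains two points of $A$. By convexity, $A$ contains two consecutive lattice points of this line. After an affine bijection of $\mathbb Z^2$, these are $(0,0)$ and $(1,0)$, and $A\subseteq\{y\le0\}$.

Fix $i$. By (ii), some $B_{ij}$ contains a point $(m,h)$ with $h\ge1$. The triangle with vertices $(0,0)$, $(1,0)$ and $(m,h)$ meets the line $y=1$ in the segment

$$\frac mh\ \le\ x\ \le\ \frac{m+h-1}{h}.$$

One of $m,\dots,m+h-1$ is divisible by $h$, so this segment contains a lattice point. By (i), that point lies in $A\cup B_{ij}$, and it is not in $A$. Thus for every $i$ the line $y=1$ meets some $B_{ij}$, contrary to (iii). ∎

The hypotheses of Lemma 2 can be met around any point $p$. Take $A=\{p\}$ and $B_{ij}=\{p+v_{ij}\}$, where

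$$\begin{aligned}
(v_{11},v_{12},v_{13})&=\big((1,0),\,(0,1),\,(-1,-1)\big),\\
(v_{21},v_{22},v_{23})&=\big((-1,0),\,(0,-1),\,(1,1)\big),\\
(v_{31},v_{32},v_{33})&=\big((2,5),\,(3,-2),\,(-5,-3)\big).
\end{aligned}\tag{4}$$

Each vector has coprime coordinates, which gives (i). Each row spans the plane and sums to zero, which gives (ii). Every line through some $v_{1j}$ and some $v_{2j'}$ has the form $f=k$ with $f\in\{x,y,x-y\}$ and $|k|\le1$. All three forms have absolute value at least $2$ on each $v_{3j''}$, which gives (iii).

**Proof of Proposition 6.** By Lemma 1, it suffices to build a window system with two properties. Every realization must yield a solution of the configuration, and every solution must yield a realization in a box.

A *region* is an intersection of four fresh cuts, each in its own bundle, that is required to be non-empty. In a realization, it denotes a convex set. We define three requirements on regions.

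- $\mathrm{Convex}(R_1,\dots,R_k)$ states that $R_1\cup\dots\cup R_k$ equals a fresh region.
- $\mathrm{Pos}(R_1'-R_1,\,R_2'-R_2,\,R_3'-R_3)$ introduces a fresh bundle $\{c_1,c_2,c_3\}$ and states that $R_i'\subseteq c_i$ and $R_i\cap c_i=\emptyset$ for $i=1,2,3$. The normal of this bundle is then positive on every vector of the three difference sets $R_i'-R_i$.
- $\mathrm{Side}^*(U;V,V')$, for differences $U,V,V'$ of regions, is the conjunction of $\mathrm{Pos}(U,V,V')$ and $\mathrm{Pos}(-U,V,V')$.

Suppose that $\mathrm{Side}^*(U;V,V')$ holds, and pick $u\in U$, $v\in V$ and $v'\in V'$. The two normals are positive on $v$ and $v'$ and have opposite signs on $u$. So $u\neq0$, and a positive combination of the normals vanishes on $u$ and is positive on $v$ and $v'$. This combination is a non-zero multiple of $\det(u,\cdot)$. Hence $\mathrm{Side}(u;v,v')$ holds.

Conversely, suppose that the regions are single points and that $\mathrm{Side}(u;v,v')$ holds for their differences. Let $\lambda=\pm\det(u,\cdot)$ be positive on $v$ and $v'$. For a large integer $K$, the forms $K\lambda\pm\langle u,\cdot\rangle$, scaled to be primitive, serve as the two normals. Each cut $c_i$ is placed so that its boundary passes through the point $R_i'$.

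For each unknown $p$ of the configuration, introduce a region $A=A_p$ and nine regions $B_{ij}$ of its own. Require

$$\begin{aligned}
&\mathrm{Convex}(A,B_{ij}) &&\text{for all } i,j,\\
&\mathrm{Side}^*(B_{ij'}-B_{ij};\ A-B_{ij},\ B_{ij''}-B_{ij}) &&\text{for all } i\text{ and }\{j,j',j''\}=\{1,2,3\},\\
&\mathrm{Side}^*(B_{2j'}-B_{1j};\ B_{3j''}-B_{1j},\ B_{3j''}-B_{1j}) &&\text{for all } j,j',j''.
\end{aligned}$$

Replace each Side constraint of the configuration by $\mathrm{Side}^*$ on the corresponding regions $A_p$. Replace each $\mathrm{Unit}(p,q,r)$ by

$$\mathrm{Convex}(A_p,A_q,A_r)\quad\text{and}\quad\mathrm{Side}^*(A_q-A_p;\ A_r-A_p,\ A_r-A_p).$$

In a realization, the three displayed families give (i)–(iii) of Lemma 2, so each $A_p$ is a single point. These points satisfy the Side constraints. For each Unit constraint, they form a non-degenerate triangle whose only lattice points are its vertices. By Pick's theorem its area is $1/2$, so the constraint holds.

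Conversely, given a solution of the configuration, put $A_p=\{p\}$, choose the $B_{ij}$ by (4), and let $W$ be a box containing all these points. Every region, including those introduced by Convex, is then meant to be the set of all lattice points of a point, a segment or a triangle. Such a set is an intersection of four half-planes, with repetition allowed. The bundles introduced by $\mathrm{Side}^*$ are chosen as above. ∎

#### Proof of Proposition 7

We first force half-spaces to depend on two coordinates only. We then force linear sets to be half-spaces.

**Lemma 3.** *From a specification $\Sigma$, one can compute a specification $\Sigma'$ with the following properties. If $\Sigma$ has a planar model, so does $\Sigma'$. If $\Sigma'$ has a model by half-spaces in any $\mathbb Z^d$, then $\Sigma$ has a planar model.*

*Proof.* Add names $a^+,a^-,b^+,b^-$, and call the four intersections $a^\pm\cap b^\pm$ *quadrants*. Require that $a^+\cap a^-=b^+\cap b^-=\emptyset$, that all quadrants be non-empty, and that each name of $\Sigma$ miss some quadrant.

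A planar model of $\Sigma$ extends by $a^\pm=\{\pm x\ge K\}$ and $b^\pm=\{\pm y\ge K\}$ for a large $K$. Indeed, every non-zero integer form is at most $-K$ on one of these quadrants.

Now take a model of $\Sigma'$ by half-spaces. Let $\pm\alpha$ and $\pm\beta$ be the normals of $a^\pm$ and $b^\pm$. From a point of $a^-\cap b^+$ to a point of $a^+\cap b^-$, the form $\alpha$ increases and $\beta$ decreases. So $\beta\ne\alpha$, and the other two quadrants give $\beta\neq-\alpha$. Being primitive, $\alpha$ and $\beta$ are independent.

Every name of $\Sigma$ misses a quadrant, so its normal lies in the span of $\alpha$ and $\beta$. Hence all the half-spaces are unions of cosets of $G=\ker\alpha\cap\ker\beta$. Their images in $\mathbb Z^d/G\cong\mathbb Z^2$ are half-planes with the same intersection pattern. ∎

**Proof of Proposition 7.** For an intersection of names $R$ and a name $n$, we write $R\not\subseteq n$ for the requirement that a fresh name $n'$ satisfy $n'\cap n=\emptyset$ and $n'\cap R\ne\emptyset$. This implies that $R$ is not contained in $n$. Conversely, if $R$ is not contained in $n$, the requirement is met by taking $n'$ to be the complement of $n$.

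Let $\Sigma'$ be as in Lemma 3, and add names $e$ and $\widehat e$. For each name $n$ of $\Sigma'$ and for $n\in\{e,\widehat e\}$, add fresh names $f_1,f_2$ with

$$n\ne\emptyset,\qquad f_1\neq\emptyset,\qquad n\cap f_1=n\cap f_2=\emptyset,\qquad f_2\not\subseteq f_1.\tag{5}$$

For each name $n$ of $\Sigma'$, also add fresh names $g_1,g_2$ with

$$\begin{gathered}
n\cap e\ne\emptyset,\qquad n\cap g_1\cap e=n\cap g_2\cap e=\emptyset,\qquad n\cap g_1\cap g_2\ne\emptyset,\\
n\cap g_1\not\subseteq g_2,\qquad n\cap g_2\not\subseteq g_1.
\end{gathered}\tag{6}$$

The result is $\Sigma^*$.

*First statement.* Take a planar model of $\Sigma'$. Choose a primitive form $\lambda$ that is parallel to none of its normals, and put $\widehat e=\{\lambda\ge0\}$ and $e=\{\lambda\le-1\}$. Write each half-plane $n$ as $\{u\ge0\}$, with $u=\ell-k$ and $\ell$ primitive. Then (5) holds for $f_1=\{u\le-2\}$ and $f_2=\{u\le-1\}$.

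For (6), put $g_2=\{\lambda\ge2u\}$ and choose a point $z\in n\cap g_2$. Put $g_1=\{\lambda\ge u+N\}$, where $N>0$ is so large that $z\notin g_1$. Both $n\cap g_1$ and $n\cap g_2$ lie in $\widehat e$, and $z$ shows that $n\cap g_2$ is not contained in $g_1$. Each of the sets

$$n\cap e,\qquad \{u\ge N\}\cap g_2,\qquad g_1\setminus g_2$$

is an intersection of two half-planes with independent normals, and so is non-empty. The second lies in $n\cap g_1\cap g_2$. The third lies in $n$, because $u+N\le\lambda<2u$ implies $u>N$. Thus (6) holds.

*Second statement.* By Lemma 3, it suffices to show that every name of $\Sigma'$ denotes a half-space. By (5), such a name denotes neither $\emptyset$ nor $\mathbb Z^d$. If all sets are defined by inequalities, we are done.

Suppose instead that $e$ and $\widehat e$ are complementary. No name $n$ subject to (5) is the complement of a hyperplane, since Proposition 2 would then give $f_1=f_2$. So each such name is a hyperplane or a half-space. In particular, $e$ and $\widehat e$ are both half-spaces.

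Assume that a name $n$ of $\Sigma'$ is a hyperplane, and identify it affinely with $\mathbb Z^{d-1}$. The traces of linear sets on $n$ are again linear sets. The trace of $\widehat e$ is defined by an inequality, and by (6) it is neither empty nor all of $n$. It is therefore a half-space of $n$. By (6), the traces of $g_1$ and $g_2$ lie in this half-space, intersect, and are not nested. This contradicts Proposition 2. ∎

### A.3 Proofs of Propositions 3–4

Padding an atom of $\mathfrak L$ or $\mathfrak R$ with summands $0\cdot x$ does not change its denotation. For these targets we may thus ignore injectivity.

**Proof of Proposition 3.** A translation into $\mathfrak D$ uses at most $2|\mathcal T|$ variables. Up to renaming, there are finitely many choices for its left-hand sides. For each choice, there is a sentence of Presburger arithmetic stating that some right-hand sides give a translation satisfying the condition of Proposition 1. Such sentences are decidable.

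Over a single variable, every atom of $\mathfrak L$ is equivalent to one of the form $cx\prec k$ with $c\in\{0,1\}$. There are finitely many choices for the coefficients $c$ and the comparisons, and the same argument applies. ∎

**Proof of Proposition 4.** *First statement.* The left-hand sides of a translation span a space of dimension at most $|\mathcal T|$. After a rational change of variables, $|\mathcal T|$ variables therefore suffice. Fix the comparison symbols. The condition of Proposition 1 is then a first-order formula over the reals in the coefficients, and Tarski's theorem makes it quantifier-free. Since denominators can be cleared, we only need to know whether it has a rational solution. A rational number is non-negative iff it is a sum of four rational squares, so this question reduces to $\mathrm{H10}(\mathbb Q)$.

For the converse, we use the theorem of Sturmfels (1987): if representability of finite matroids over $\mathbb Q$ is decidable, then so is $\mathrm{H10}(\mathbb Q)$. Let $M$ be a finite matroid, without loss of generality loopless. For each element $i$, take names $h_i,h_i',h_i''$ and require them to be non-empty and pairwise disjoint. Call a set $I$ of elements *free* if every choice of $h_i$ or $h_i'$ for each $i\in I$ has a common point. Require that the free sets be exactly the independent sets of $M$.

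Interpret the names by atoms of $\mathfrak R$ so that each triple is non-empty and pairwise disjoint. Non-empty sets defined by independent forms have a common real point. So the three sets for $i$ are preimages, under one non-zero integer form $\ell_i$, of three disjoint subsets of $\mathbb R$. None of these subsets can be the complement of a point, so all three are intervals. After a change of sign, $\ell_i$ is larger at every point of $h_i$ than at every point of $h_i'$.

If the forms $\ell_i$ for $i\in I$ are independent, then $I$ is free. Suppose that $I$ is free and that $\sum_{i\in I}c_i\ell_i=0$ with some $c_i\ne0$. Choose a point $z$ lying in $h_i$ when $c_i>0$ and in $h_i'$ otherwise, and a point $z'$ with the opposite choices. Then $\sum_i c_i\ell_i(z-z')>0$, a contradiction. So the free sets are exactly the linearly independent ones.

Hence a model over $\mathfrak R$ represents $M$ over $\mathbb Q$. Conversely, a representation by integer forms $\ell_i$ gives a model through the equations $\ell_i=0$, $\ell_i=1$ and $\ell_i=2$. As in the proof of the Main Theorem, list the classical theories that satisfy this specification. One of them has an implementation in $\mathfrak R$ with $\mathcal E=\emptyset$ iff $M$ is representable over $\mathbb Q$.

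*Second statement.* By Tarski's theorem, we can decide whether inequalities in two variables with *real* coefficients satisfy the condition of Proposition 1. We show that the coefficients can then be made rational. Atoms denoting $\emptyset$ or $\mathbb R^2$ need no attention.

Fix a witness point for each member of $\mathcal S$. Shrink each half-plane to the smallest closed one with the same normal that still contains its witnesses. Then enlarge all of them slightly. By Farkas' lemma, empty intersections stay empty, and all witnesses are now interior points.

By Helly's theorem, a minimal family with empty intersection is either a pair with opposite normals or a triple with pairwise independent normals. Writing its members as $\ell_i\ge k_i$, there are positive $c_i$ with $\sum_i c_i\ell_i=0$ and $\sum_i c_ik_i>0$. For a triple, the $c_i$ can be chosen to depend continuously on the normals. For a pair, the certificate persists as long as the normals remain opposite. Hence any sufficiently small perturbation that keeps parallel normals parallel preserves the intersection pattern. Such a perturbation can make all coefficients rational. ∎
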